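# Online Apportionment with Prescribed Lotteries

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomized apportionment method prescribes a lottery over seat allocations for each election. If successive lotteries are drawn independently, the seats accumulated by a party drift away from its accumulated entitlement. Known online methods stop this drift, but preserve at most the marginals of each lottery.

We show that the entire lottery can be preserved, provided it is conditionally negatively associated. This class includes Sampford sampling, conditional Poisson sampling, and pivotal sampling in a fixed order. Consider any sequence of such lotteries on $n$ parties, fixed in advance and revealed one at a time. We give an online method under which every election has exactly its prescribed distribution and, almost surely, no party ever deviates from its cumulative entitlement by more than $O(n)$ seats. This is optimal up to a constant factor. Under the same method, the largest deviation at step $t$ is $O(\log(nt/\varepsilon))$ with probability at least $1-\varepsilon$.

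Some assumption on the lotteries is necessary. Arbitrary lotteries can be preserved with deviation $O(4^n)$, but systematic sampling in a fixed order forces deviation at least $2^{n-4}$. Our construction uses a fixed-point theorem, and we make no claim about its running time.

## 1 Introduction

In the apportionment problem, $n$ parties hold fractional entitlements that add up to an integer, and each entitlement must be rounded up or down. With randomization, every party can receive exactly its entitlement in expectation (Grimmett, 2004). Many lotteries achieve this, and they are not interchangeable: whether a coalition reaches a majority depends on the joint distribution of seats. Correa et al. (2024) showed that natural lotteries can punish a coalition for gaining votes. Aziz, Mackenzie, and Suzuki (2026) proved that the lottery of Sampford (1967) never does.

Cembrano, Correa, Griesbach, and Verdugo (2025) study elections that recur. Votes arrive online, each allocation is final, and cumulative seats should stay close to cumulative entitlements. They show that the best deviation a deterministic method can guarantee is $(n-1)/2$. For $n\le 3$, they combine deviation below one with the correct expectation in every election. They ask whether correct expectations are compatible with the optimal deviation for $n\geq 4$, and whether votes that are fixed in advance allow smaller deviations.

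These two lines of work make competing demands. Suppose that four parties are each entitled to half a seat in every election. Sampford's lottery then selects a uniformly random pair, and drawing it independently $t$ times produces deviations of order $\sqrt t$. Alternating between $\{1,2\}$ and $\{3,4\}$ from a random start keeps the deviations bounded and the expectations correct. However, the coalition $\{1,3\}$ now never wins both seats, although it should do so with probability $1/6$.

This example is easy to repair because the votes never change. With arbitrary votes, a method must favor the parties in deficit strongly enough to bound the deviation in every realization. Yet each of exponentially many allocations, however unlikely, must still occur with exactly its prescribed probability.

### 1.1 Our Contribution

**Prescribed lotteries.** We let the input of step $t$ be a lottery $\mu^t$ instead of a vector of marginals. We call an online method *faithful* if its allocation in step $t$ has distribution $\mu^t$ for every $t$. Only the dependence between elections is left to the method. A faithful method therefore inherits every axiom that concerns the distribution of a single election.

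**Negatively associated lotteries and linear deviation.** Our main result (Theorem 1) is a faithful method with deviation $O(n)$ for all sequences of conditionally negatively associated lotteries. Deviation $(n-1)/2$ is unavoidable even with no distributional requirement, so prescribing such lotteries costs only a constant factor. At step $t$, the deviation of the same method is logarithmic in $nt$ with high probability. To our knowledge, no polynomial bound independent of the number of elections was known even for Sampford's lottery.

**Arbitrary lotteries and exponential deviation.** The choice of lottery matters. Systematic sampling in a fixed order has the same marginals as Sampford sampling, but its optimal deviation is $2^{\Theta(n)}$ (Theorem 2). No lottery is worse than exponential.

**Consequences in dependent rounding.** The upper bounds extend to all strongly Rayleigh distributions, and hence to repeated surveys and random spanning trees (Section 5).

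### 1.2 Further Related Work

Online apportionment is closely related to the carpool and vector rounding problems of Ajtai et al. (1998); see also Coppersmith et al. (2005) on the optimality of the greedy rule. The bit-by-bit reduction of Ajtai et al., run with symmetric random signs, already gives deviation $O(n)$ with correct *marginals*. Our contribution is the control of the joint distribution. Naor, Srinivasan, and Wajc (2025) study online rounding with exact marginals and negative dependence across time.

For inputs fixed in advance, online vector balancing achieves logarithmic or smaller discrepancy with high probability (Alweiss, Liu, and Sawhney, 2021; Liu, Sah, and Sawhney, 2022; Kulkarni, Reis, and Rothvoss, 2024; Aden-Ali, 2026). These algorithms choose one sign at a time and do not prescribe the joint distribution of a batch of signs. For $T$ tied two-party elections, Lei (2026) obtains the optimal high-probability bound $O((\log T)^{1/3})$. This is better than our logarithmic bound in that special case.

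The closest result with exact distributions that we know is due to Ercan (2026, Theorem 1.6). It couples a known number of draws from one fixed distribution so that their total is close to its mean. In our setting the distributions change online, and every prefix must be balanced. In survey sampling, Nedyalkova, Qualité, and Tillé (2009) describe a conflict between rotating units well and controlling the design of each survey.

Our proof borrows several ideas. A stationary Gaussian state comes from Liu, Sah, and Sawhney (2022), and the rotation of a uniform variable from systematic sampling. Pemantle and Peres (2014) reveal negatively dependent samples one coordinate at a time, as we do. Claim 1 uses the cup-game argument of Dietz and Sleator (1987) and Adler et al. (2003). Lemma 2 is a one-sided relative of probability bounds for strongly Rayleigh distributions by Karlin, Klein, and Oveis Gharan (2021) and Gurvits, Klein, and Leake (2023). The invariant in Lemma 3 adapts the analysis of the greedy rule, and the lower bound in Theorem 2 adapts an argument of Bárány (1979).

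## 2 Instances, Axioms, and Static Methods

Throughout, $n\ge2$. For $x\in\mathbb R^n$ and $S\subseteq[n]$, we write $x(S)=\sum_{i\in S}x_i$. As in Cembrano et al. (2025), the integer parts of the entitlements are assigned first, so each party receives at most one further seat.

A *lottery* is a probability distribution $\mu$ on $\{0,1\}^n$ such that $x([n])$ is constant on its support. We denote its mean by $m(\mu)$. A *vote vector* is a vector $v\in[0,1)^n$ with integer sum. A *static method* assigns to each vote vector $v$ a lottery $\mu_v$ with mean $v$.

An *instance* is a sequence of lotteries $(\mu^t)_{t\ge1}$, and we write $v^t=m(\mu^t)$. It is *generated* by a static method if $\mu^t=\mu_{v^t}$ for all $t$. An *online method* chooses $a^t\in\{0,1\}^n$ as a function of $\mu^1,\dots,\mu^t$ and its own randomness. Let
$$A^t=\sum_{\tau\le t}a^\tau,\qquad V^t=\sum_{\tau\le t}v^\tau .$$
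On a given instance, the method is

- *faithful* if $a^t$ has distribution $\mu^t$ for every $t$;
- *$\alpha$-proportional* if, almost surely, $\|A^t-V^t\|_\infty\le\alpha$ for every $t$.

Faithfulness implies local quota and ex-ante proportionality. Like ex-ante proportionality, it refers to a fixed instance and does not condition on earlier allocations. If it did, $A^t-V^t$ would be a martingale whose variance can grow without bound.

A *conditioning* of a lottery is obtained by fixing the values of some coordinates, on an event of positive probability. A lottery is *negatively associated* if $\operatorname{Cov}(f,g)\le0$ for all nondecreasing $f,g$ that depend on disjoint sets of coordinates. It is *conditionally negatively associated* (CNA) if it and all its conditionings are negatively associated.

A distribution is *strongly Rayleigh* if its generating polynomial has no zero with all variables in the open upper half-plane. Such distributions are CNA (Borcea, Brändén, and Liggett, 2009). Sampford sampling, conditional Poisson sampling, and pivotal sampling in a fixed order are strongly Rayleigh (Brändén and Jonasson, 2012). So is every lottery that awards a single seat, since its generating polynomial is linear with nonnegative coefficients.

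Both of our lower bounds use the following observation.

**Proposition 1.** *Suppose that an online method is faithful and $\alpha$-proportional on every instance generated by a static method. Then there is a set $\mathcal R\subseteq[-\alpha,\alpha]^n$ with $0\in\mathcal R$ and the following property: for every $s\in\mathcal R$ and every vote vector $v$, some $x$ in the support of $\mu_v$ satisfies $s+x-v\in\mathcal R$.*

*Proof.* Let $\mathcal R$ consist of the values that $A^t-V^t$ takes with positive probability, over all $t\ge0$ and all such instances. If $s$ occurs at step $t$, it still occurs after the votes of step $t+1$ are replaced by $v$. Some $x$ in the support of $\mu_v$ then follows with positive probability. ∎

## 3 Negatively Associated Lotteries and Linear Deviation

The main result of the paper is the following.

**Theorem 1.** *There is an absolute constant $C$ such that, for every $n\geq 2$, some online method has the following properties on every instance consisting of CNA lotteries:*

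1. *it is faithful;*
2. *it is $Cn$-proportional;*
3. *$\mathbb P\big[\|A^t-V^t\|_\infty>C\ln(nt/\varepsilon)\big]\le\varepsilon$ for all $t\ge1$ and $\varepsilon\in(0,1)$.*

*Conversely, if an online method is faithful and $\alpha$-proportional on every instance generated by some static method, then $\alpha\ge(n-1)/2$.*

Property 2 also holds when each lottery is chosen as a function of the earlier allocations. Indeed, such a rule can produce only finitely many sequences up to any given step.

Aziz, Mackenzie, and Suzuki (2026, Theorem 4.1) show that Sampford's method is *threshold monotone*. That is, if entitlements weakly rise inside a coalition and weakly fall outside it, the coalition's seat total rises in stochastic dominance. This yields the following.

**Corollary 1.** *For every $n$, there is a $Cn$-proportional online method under which each election, considered on its own, follows Sampford's method. In particular, each election is ex-ante proportional and threshold monotone.*

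The proof of Theorem 1 has three parts. We first build *registers*, which sample with the correct probabilities and bounded error but occasionally stop before finishing. We then build a *fallback*, which always finishes with bounded error but may inflate probabilities by a factor $2^{O(n)}$. Chaining them gives an almost faithful method, and a fixed-point argument makes it exact.

**Tame lotteries.** The last step perturbs the input, so we work with a slightly larger class. Let $\delta=1/(32n^3)$. A lottery $\lambda$ is *tame* if some CNA lottery $\mu$, called a *witness*, has the same support and satisfies
$$\max_x \frac{\lambda(x)}{\mu(x)}\le(1+\delta)\min_x\frac{\lambda(x)}{\mu(x)},$$
where $x$ ranges over the support. Every conditioning of $\lambda$ is tame, with the corresponding conditioning of $\mu$ as a witness. Since $\lambda/\mu$ has mean one under $\mu$,
$$\frac{\mu(x)}{1+\delta}\le\lambda(x)\le(1+\delta)\mu(x),\qquad \|m(\lambda)-m(\mu)\|_\infty\le\delta. \tag{1}$$

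**Registers.** A register decides some coordinates of the allocation and passes on the conditional lottery.

**Lemma 1.** *There is an absolute constant $C_1$ such that, for every $r\ge\ln(2n)$, some online procedure does the following. Given any fixed sequence $(\lambda^t)$ of tame lotteries, it outputs random conditionings $\hat\lambda^t$ of $\lambda^t$ such that, for all $t$ and $x$:*

1. *$\mathbb E[\hat\lambda^t(x)]=\lambda^t(x)$;*
2. *$\mathbb E\big[\hat\lambda^t(x)\,\mathbf 1\{\hat\lambda^t\text{ is not a point mass}\}\big]\le e^{-r}\lambda^t(x)$;*
3. *$\big\|\sum_{\tau\le t}\big(m(\hat\lambda^\tau)-m(\lambda^\tau)\big)\big\|_\infty\le C_1r$ almost surely.*

The proof is in Appendix A.1. The register stores a point in a cube of side $O(r)$, whose distribution is always the same truncated Gaussian. Deciding a coordinate moves the conditional mean along some direction. We extract the required coin from the stored point and move the point by the same amount, without changing its distribution. Negative association bounds the length of each direction. Always deciding the party that has been moved the most keeps the total movement of every party at $O(\log n)$.

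**The fallback.** The fallback must give few seats to the parties in surplus, while using only allocations that are reasonably likely. The next lemma provides such allocations.

**Lemma 2.** *Let $\mu$ be a CNA lottery with mean $m$. Fix an order of the parties, and let $S_l$ consist of the first $l$ of them. For $l\in[n-1]$, let $b_l$ be an integer with $\sigma_l:=b_l+1-m(S_l)>0$. Let $E$ be either $\{0,1\}^n$ or an event $\{x:x(S_\kappa)\le b\}$ of positive probability. Then some $x\in E$ satisfies $x(S_l)\le b_l$ for all $l$, and*
$$\mu(x)\ge 12^{-n}\,\mu(E)\prod_{l=1}^{n-1}\big(1-e^{-\sigma_l}\big).$$

**Lemma 3.** *There is an online procedure that, given any fixed sequence $(\lambda^t)$ of tame lotteries, outputs $x^t$ in the support of $\lambda^t$ such that, for all $t$ and $x$,*
$$\Big\|\sum_{\tau\le t}\big(x^\tau-m(\lambda^\tau)\big)\Big\|_\infty<n\qquad\text{and}\qquad \mathbb P[x^t=x]\le2^{20n}\lambda^t(x).$$

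The proofs are in Appendices A.2 and A.3. Ideally, the fallback would sort the parties by surplus and round down the entitlement of every prefix. By Lemma 2, rounding down is costly in probability only when this entitlement lies just below an integer. In that case rounding up does little harm, so the correction can wait. We keep one system of queues for each scale and make $2^{-O(n)}$ worth of corrections per step, measured in probability.

**An almost faithful method.** We now pass each lottery through registers with doubling values of $r$, and then to the fallback. The proof of the following lemma is in Appendix A.4.

**Lemma 4.** *There are an absolute constant $C_2$ and an online procedure with the following properties. Given any fixed sequence $(\lambda^t)$ of tame lotteries, it outputs allocations $a^t$ such that, with $e^t=\sum_{\tau\le t}(a^\tau-m(\lambda^\tau))$:*

1. *$|\mathbb P[a^t=x]-\lambda^t(x)|\le\frac{\delta}{6}\lambda^t(x)$ for all $x$;*
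2. *$\|e^t\|_\infty\le C_2n$ almost surely;*
3. *$\mathbb P[\|e^t\|_\infty>C_2\ln(nt/\varepsilon)]\le\varepsilon$ for all $\varepsilon\in(0,1)$.*

**Exact faithfulness.** It remains to feed this procedure a perturbed lottery that cancels its error.

*Proof of Theorem 1.* Let $\mathcal K^t$ be the polytope of lotteries $\lambda$ with $|\lambda(x)-\mu^t(x)|\le\frac\delta3\mu^t(x)$ for all $x$. Its members are tame, because $(1+\delta/3)/(1-\delta/3)\le1+\delta$. Fix a triangulation of $\mathcal K^t$ into simplices of $\ell_1$-diameter at most $2^{-t}$.

We recursively define a distribution $p^t$ on the vertices of one of these simplices, depending only on $\mu^1,\dots,\mu^t$. In step $t$, the method draws $\lambda^t$ from $p^t$ with fresh randomness and feeds it to the procedure of Lemma 4. Conditional on all these draws, the procedure receives a fixed sequence, so Lemma 4 applies.

Suppose that $p^1,\dots,p^{t-1}$ have been defined. For a vertex $\lambda$ of the triangulation, let $\pi_\lambda$ be the distribution of $a^t$ when $\lambda^t=\lambda$, averaged over all other randomness. Lemma 4 gives
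$$|\pi_\lambda(x)-\lambda(x)|\le\tfrac\delta6\lambda(x)\le\tfrac\delta3\mu^t(x).$$
Hence $F(\lambda):=\mu^t+\lambda-\pi_\lambda$ lies in $\mathcal K^t$. Extend $F$ affinely over each simplex. By Brouwer's theorem, it has a fixed point. Let $p^t$ be the barycentric coordinates of this point in a simplex containing it. The fixed-point equation is $\sum_\lambda p^t(\lambda)F(\lambda)=\sum_\lambda p^t(\lambda)\lambda$, which simplifies to
$$\sum_\lambda p^t(\lambda)\pi_\lambda=\mu^t.$$
Thus the method is faithful.

We have $A^t-V^t=e^t+\sum_{\tau\le t}(m(\lambda^\tau)-v^\tau)$. By faithfulness, the left side has expectation zero. Subtracting expectations gives
$$A^t-V^t=e^t-\mathbb E[e^t]+\sum_{\tau\le t}\big(m(\lambda^\tau)-\mathbb E[m(\lambda^\tau)]\big).$$
The last sum has $\ell_\infty$-norm at most $\sum_\tau2^{-\tau}\le1$. Therefore $\|A^t-V^t\|_\infty\le2C_2n+1$, which is Property 2. Integrating the tail bound of Lemma 4 gives $\mathbb E\|e^t\|_\infty\le C_2(\ln(nt)+1)$. Together with that tail bound, this proves Property 3.

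For the converse, Proposition 1 defines a deterministic method: at surplus $s\in\mathcal R$, choose an allocation that stays in $\mathcal R$. This method satisfies local quota and is $\alpha$-proportional on every vote sequence. Any such method has $\alpha\ge(n-1)/2$ (Cembrano et al., 2025, Theorem 1). ∎

## 4 Arbitrary Lotteries and Exponential Deviation

*Systematic sampling in a fixed order* draws $U$ uniformly from $[0,1)$ and sets
$$x_i=\lfloor v([i])+U\rfloor-\lfloor v([i-1])+U\rfloor.$$
This is Grimmett's method without its initial random permutation of the parties.

**Theorem 2.** *For every $n\ge2$, some online method is faithful and $C4^n$-proportional on every instance. If an online method is faithful and $\alpha$-proportional on every instance generated by systematic sampling in a fixed order, then $\alpha\ge2^{n-4}$.*

The proof is in Appendix B. The lower bound uses elections with only two possible allocations, whose differences point in exponentially many directions. Each direction forces its own contribution to the width of the set of reachable surpluses.

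## 5 Consequences in Online Dependent Rounding

Every strongly Rayleigh distribution on $\{0,1\}^n$ is the projection of a strongly Rayleigh distribution on $\{0,1\}^{2n}$ with constant coordinate sum, namely its symmetric homogenization (Borcea, Brändén, and Liggett, 2009). Theorem 1 therefore gives the following.

**Corollary 2.** *Any fixed sequence of strongly Rayleigh distributions on $\{0,1\}^n$, revealed online, can be sampled so that each sample has exactly its prescribed distribution. Almost surely, all cumulative counts always stay within $O(n)$ of their expectations. At step $t$, they are within $O(\log(nt/\varepsilon))$ with probability at least $1-\varepsilon$.*

**Repeated surveys.** Suppose that each survey uses independent Sampford or conditional Poisson samples within strata. The strata and inclusion probabilities may change between surveys, provided they do not depend on earlier samples. Products of strongly Rayleigh distributions are strongly Rayleigh, so Corollary 2 bounds how far the response burden of each unit can be from its expectation. Each survey keeps its inclusion probabilities of all orders, and hence its variance formulas.

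**Random spanning trees.** Weighted random spanning trees are strongly Rayleigh. Given a fixed sequence of weighted connected graphs drawing on a common set of $n$ edges, one can thus sample an exactly distributed tree from each, while balancing the cumulative use of every edge as in Corollary 2.

## 6 Concluding Remarks

For static methods with CNA lotteries, keeping the whole lottery in every election is compatible with the optimal order of cumulative deviation. Three questions remain open. First, our constant $C$ is large, and we do not know whether Sampford's lottery admits deviation $(1/2+o(1))n$. Second, the high-probability bound may be improvable to the order $(\log t)^{1/3}$, which is optimal for tied two-party elections. Third, we do not know whether exact faithfulness with deviation $O(n)$ can be achieved in polynomial time.

# Appendix

## A Proofs Deferred from Section 3

### A.1 Proof of Lemma 1

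**The query tree.** For a tame lottery $\lambda$, we build a binary tree. Each node $u$ carries a conditioning $\lambda_u=\lambda(\cdot\mid F_u)$, and the root $o$ carries $\lambda$. A node is a leaf if $\lambda_u$ is a point mass.

Party $i$ is *free* at $u$ if $0<m_i(\lambda_u)<1$. An internal node *queries* a free party $k$, and its child $b\in\{0,1\}$ adds the condition $x_k=b$. Let $p=m_k(\lambda_u)$. The *direction* of $u$ is
$$w=m\big(\lambda_u(\cdot\mid x_k=1)\big)-m\big(\lambda_u(\cdot\mid x_k=0)\big).$$
Passing to child $b$ changes the mean by $(b-p)w$. The *load* of party $i$ at a node is the sum of $|w_i|$ over the directions of its proper ancestors. We always query a free party of largest load, breaking ties by index.

**Claim 1.** *Every direction satisfies $\|w\|_\infty\le1$ and $\|w\|_1\le3$. Every load is at most $L:=3+2\ln n$.*

*Proof.* Clearly $w_k=1$ and $\|w\|_\infty\le1$. Also, $w_i=0$ if $i$ is not free. Let $w^\circ$ be the corresponding direction for a witness of $\lambda_u$. Negative association gives $w_i^\circ\le0$ for $i\ne k$. The entries of $w^\circ$ sum to zero, so $\sum_{i\ne k}|w^\circ_i|=1$. By (1), $\sum_{i\ne k}|w_i|\le1+2n\delta\le2$.

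Along a path, list the loads of the free parties, padded with infinitely many zeros. A query deletes the largest entry and adds at most $2$ in total to the others. We claim that after $s$ queries, for every $j$, the average of the $j$ largest entries is at most $2\sum_{h=j}^{j+s-1}1/h$.

This holds for $s=0$. After the next deletion, the average of the $j$ largest entries is at most the previous average of the $j+1$ largest. The additions then raise it by at most $2/j$, which completes the induction. Afterwards, discarding the parties that have ceased to be free can only lower the averages.

There are at most $n$ queries. Taking $j=1$, each party receives load at most $2(1+\ln n)$ from queries of other parties. It receives at most $1$ from its own query. ∎

**Measures on the tree.** Let $B$ be a standard Brownian motion in $\mathbb R^3$ started at $0$, and let $T$ be its exit time from the ball of radius $1/2$. By rotational symmetry, $B_T$ is uniform on the sphere and independent of $T$. By Archimedes' theorem, its first coordinate $B^1_T$ is uniform on $[-\frac12,\frac12]$. The classical formula $\mathbb E[e^T]=2^{-1/2}/\sin(2^{-1/2})<e$ and Jensen's inequality give
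$$\mathbb E[e^{cT}]\le e^c\qquad(0\le c\le1). \tag{2}$$

Set
$$\rho=r+\ln(3n),\qquad K=3(L+\rho),\qquad R=L/2+\sqrt{2K\rho}.$$
Since $r\ge\ln(2n)$, we have $R=O(r)$.

Let $T_1,T_2,\dots$ be independent copies of $T$. For a node $u$ whose proper ancestors have directions $w^1,\dots,w^d$, define
$$\Gamma_u=KI-\sum_{j=1}^dT_j\,w^j(w^j)^\top,\qquad Q_u=\Big\{y:\ |y_i|+\tfrac12\sum_{j=1}^d|w^j_i|\le R\ \text{ for all }i\Big\}.$$
Let $h_u$ be the restriction to $Q_u$ of the measure $\mathbb E[\mathbf 1\{\Gamma_u\succeq0\}\,\mathcal N(0,\Gamma_u)]$. Write $|h_u|\le1$ for its mass.

The two children of $u$ have the same measure, which we call $h_u^+$. The measure $h_o$ is $\mathcal N(0,KI)$ restricted to $[-R,R]^n$, and it does not depend on $\lambda$. Let $\nu_w$ be the uniform distribution on the segment $[-w/2,w/2]$.

**Claim 2.** *Every node satisfies $|h_u|\ge1-e^{-r}$. Every internal node with direction $w$ satisfies $h_u^+*\nu_w\le h_u$.*

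*Proof.* By Cauchy–Schwarz, $ww^\top\preceq\|w\|_1\operatorname{diag}(|w_i|)$. Hence $\Gamma_u\succeq0$ unless $\sum_jT_j|w_i^j|>K/3$ for some $i$. By (2) and Claim 1, this has probability at most $ne^{L-K/3}=ne^{-\rho}$.

If $\Gamma_u\succeq0$, each coordinate of $\mathcal N(0,\Gamma_u)$ has variance at most $K$. The set $Q_u$ contains the cube of radius $\sqrt{2K\rho}$, so it misses mass at most $2ne^{-\rho}$. The total loss is at most $3ne^{-\rho}=e^{-r}$.

For the second statement, fix $\Gamma\succeq0$ and let $s\geq 0$ be maximal with $\Gamma-sww^\top\succeq0$. Let $Z\sim\mathcal N(0,\Gamma-sww^\top)$ be independent of $B$. Then $Z+B^1_sw\sim\mathcal N(0,\Gamma)$. On the event $T\le s$, write this vector as
$$B^1_Tw+\big(Z+(B_s^1-B_T^1)w\big).$$
Given $T$, the two terms are independent by the strong Markov property. Their distributions are $\nu_w$ and $\mathcal N(0,\Gamma-Tww^\top)$. Therefore
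$$\mathbb E\big[\mathbf 1\{\Gamma-Tww^\top\succeq0\}\,\mathcal N(0,\Gamma-Tww^\top)\big]*\nu_w\le\mathcal N(0,\Gamma).$$
Averaging over $\Gamma=\Gamma_u$ on the event $\Gamma_u\succeq0$ proves the desired inequality before restricting to the boxes. It survives the restriction, because the box of a child plus $[-w/2,w/2]$ is contained in $Q_u$. ∎

**The register.** We define a randomized routine that is called at a node $u$ with a point $y$, and returns a node and a point. At a leaf, it returns $(u,y)$. At an internal node, it proceeds as follows.

1. With probability $1-\frac{d(h_u^+*\nu_w)}{dh_u}(y)$, return $(u,y)$.
2. Otherwise, draw $(y',U)$ from $h_u^+\otimes\mathrm{Unif}[0,1)$ conditioned on $y'+(U-\frac12)w=y$.
3. Set $b=\mathbf 1\{U<p\}$ and call the routine at child $b$ with $y'$. Let $(u^*,y'')$ be the result.
4. Set $U'=U-p+b$ and return $\big(u^*,\,y''+(U'-\frac12)w\big)$.

By induction from the leaves, the returned point is $y+m(\lambda_{u^*})-m(\lambda_u)$, where $u^*$ is the returned node.

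We next show, again by induction from the leaves, that the routine preserves $h_u$. Step 1 splits $h_u$ into a part that is left unchanged and the part $h_u^+*\nu_w$. On the latter, $(y',U)$ is distributed according to $h_u^+\otimes\mathrm{Unif}[0,1)$. For each value of $U$, the recursive call preserves $h_u^+$. Thus $(y'',U)$ has the same product measure. The map $U\mapsto U'$ is a rotation of $[0,1)$, so Step 4 restores $h_u^+*\nu_w$.

The register starts with $Y^0\sim h_o/|h_o|$. In step $t$, it calls the routine at the root of the tree of $\lambda^t$ with $Y^{t-1}$. It obtains $(u^*,Y^t)$ and outputs $\hat\lambda^t=\lambda_{u^*}$. Every $Y^t$ has distribution $h_o/|h_o|$, and
$$\sum_{\tau\le t}\big(m(\hat\lambda^\tau)-m(\lambda^\tau)\big)=Y^t-Y^0.$$
This vector has $\ell_\infty$-norm at most $2R$, which proves Property 3.

Write $\lambda=\lambda^t$. Since $U$ and $y'$ are independent, induction from the root shows that the routine reaches $u$ with input measure $\lambda(F_u)h_u/|h_o|$. It therefore stops at an internal node $u$ with probability $\lambda(F_u)(|h_u|-|h_u^+|)/|h_o|$. It stops at a leaf $u$ with probability $\lambda(F_u)|h_u|/|h_o|$.

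Fix $x$ in the support, with leaf $\ell$. We have $\lambda_u(x)=\lambda(x)/\lambda(F_u)$ on the path to $\ell$, and $\lambda_u(x)=0$ elsewhere. Summing along this path, the internal nodes contribute
$$\lambda(x)\big(1-|h_\ell|/|h_o|\big)\le e^{-r}\lambda(x)$$
to $\mathbb E[\hat\lambda^t(x)]$. The leaf contributes $\lambda(x)|h_\ell|/|h_o|$. This proves Properties 1 and 2. ∎

### A.2 Proof of Lemma 2

Assume that $S_l=[l]$, and let $\varphi(\sigma)=1-e^{-\sigma}$. We fix $x_1,\dots,x_n$ in order. If $F$ is the event describing the values fixed so far, let
$$\sigma_l(F)=b_l+1-\mathbb E[x(S_l)\mid F],\qquad \Phi(F)=\mu(F\cap E)\prod_{l=1}^{n-1}\varphi(\sigma_l(F)).$$
We show that the next coordinate can always be fixed so that every $\sigma_l$ stays positive and $\Phi$ retains at least $1/12$ of its value.

This suffices. At the end $F=\{x\}$, and $\Phi(F)>0$ gives $x\in E$. Positivity of $\sigma_l$ and integrality give $x(S_l)\le b_l$. Finally, $\mu(x)\ge\Phi(F)$.

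Consider coordinate $k$, and let
$$q=\mu(x_k=0\mid F),\qquad q'=\mu(x_k=0\mid F\cap E).$$
If $q\in\{0,1\}$, the value is forced and nothing changes. So assume $0<q<1$.

We first show that $q'\ge q$. If $E$ is the whole space or $k>\kappa$, then $F$ implies $E$ and $q'=q$. Otherwise, since the total number of seats is constant, $E$ is an increasing event in the coordinates outside $S_\kappa$. As $k\in S_\kappa$, negative association of $\mu(\cdot\mid F)$ gives $q'\ge q$.

Next, let
$$\Delta_l=\mathbb E[x(S_l)\mid F,x_k=1]-\mathbb E[x(S_l)\mid F,x_k=0].$$
Changing the condition from $x_k=0$ to $x_k=1$ weakly lowers the mean of every other coordinate, by a total of one. Hence $\Delta_l\in[0,1]$ for $l\ge k$, and $\Delta_l=0$ for $l<k$. Fixing $x_k=0$ raises $\sigma_l$ by $(1-q)\Delta_l$, and fixing $x_k=1$ lowers it by $q\Delta_l$. We use the identity
$$\frac{\varphi(\sigma+s)}{\varphi(\sigma)}=1+\frac{1-e^{-s}}{e^\sigma-1},$$
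and we set $D=\sum_l\Delta_l/(e^{\sigma_l(F)}-1)$.

- **Case $q'\ge1/2$.** Fix $x_k=0$. No $\sigma_l$ decreases, so $\Phi$ retains at least half its value.
- **Case $q'<1/2$ and $qD\ge1/4$.** Fix $x_k=0$. Since $q<1/2$, we have $1-e^{-(1-q)\Delta_l}\ge\Delta_l/3$. Thus $\Phi$ is multiplied by at least $q'(1+D/3)\ge qD/3\ge1/12$.
- **Case $q'<1/2$ and $qD<1/4$.** Fix $x_k=1$. Since $e^{q\Delta_l}-1\le2q\Delta_l$, the $l$th factor is multiplied by $1-\eta_l$, where $\eta_l\geq 0$ and $\sum_l\eta_l\le2qD<1/2$. All factors, and hence all $\sigma_l$, stay positive. Moreover, $\Phi$ is multiplied by at least $(1-q')/2\ge1/4$. ∎

### A.3 Proof of Lemma 3

Let $J=\lceil\log_4n\rceil$ and $\gamma=16^{-J}$. Then $1/(16n^2)<\gamma\le1/16$ and $n\delta\le\gamma/2$. Write
$$m^t=m(\lambda^t),\qquad M^t=\sum_{\tau\le t}m^\tau,\qquad z^t=\sum_{\tau\le t}(x^\tau-m^\tau).$$

**The procedure.** Its only randomness is one uniform $U\in[0,1)$. For every $S\subseteq[n]$, define
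$$\tilde m^t(S)=\gamma\big(\lfloor M^t(S)/\gamma+U\rfloor-\lfloor M^{t-1}(S)/\gamma+U\rfloor\big).$$
This rounds $m^t(S)$ up or down to a multiple of $\gamma$, with expectation $m^t(S)$. The function $\tilde m^t$ need not be additive in $S$. By telescoping, $y^t(S):=\sum_{\tau\le t}(x^\tau(S)-\tilde m^\tau(S))$ satisfies
$$|y^t(S)-z^t(S)|<\gamma. \tag{3}$$

We call the elements of $[n-1]$ *positions*. For each $j\in[J]$, fix a partition of the positions into $\lceil(n-1)/4^j\rceil$ *$j$-blocks* of size at most $4^j$. There is only one $J$-block. Within each $j$-block, the positions hold distinct ranks $0,1,2,\dots$, initially in any order. We denote the rank of $l$ in its $j$-block by $\operatorname{rk}_j(l)<4^j$.

Step $t$ proceeds as follows.

1. Sort the parties by decreasing $z_i^{t-1}-m_i^t$, breaking ties by index. Let $S_l$ consist of the first $l$.
2. Let $d_l=\lfloor\tilde m^t(S_l)\rfloor+1-\tilde m^t(S_l)\in\{\gamma,2\gamma,\dots,1\}$. Position $l$ has *class* $j\in\{0,\dots,J\}$ if $16^{-j-1}<d_l\le16^{-j}$.
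3. *Serve* every position of class $0$. For each $j\ge1$ and each $j$-block containing a position of class $j$, serve the one with the largest $\operatorname{rk}_j$. Reset its rank in this block to $0$, and increase by one all ranks in the block that were smaller.
4. Output a most likely $x^t$ under $\lambda^t$ subject to $x^t(S_l)\le\lfloor\tilde m^t(S_l)\rfloor$ for served positions, and $x^t(S_l)\le\lfloor\tilde m^t(S_l)\rfloor+1$ for the others.

**Feasibility and the probability bound.** Fix $t$ and drop it from $\lambda^t$, $m^t$, and $\tilde m^t$. Define
$$\theta=\min_{S\subseteq[n]}\big(\lfloor\tilde m(S)\rfloor+1-m(S)\big)\in(0,1].$$
We claim that, for every $s>0$,
$$\mathbb P[\theta\le s]\le2^ns/\gamma. \tag{4}$$
This is trivial for $s\ge\gamma$. For $s<\gamma$, the term of $S$ is at most $s$ only if $m(S)$ lies within $s$ below the next integer and is rounded down. This has probability at most $s/\gamma$, and a union bound gives (4).

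We apply Lemma 2 to a witness $\mu$ of $\lambda$. By (1), the mean of $x(S)$ under $\mu$ differs from $\tilde m(S)$ by at most $3\gamma/2$.

- For a served position of class $j<J$, take $b_l=\lfloor\tilde m(S_l)\rfloor$. Here $d_l\ge2\gamma$, so $\sigma_l\ge d_l/4\ge16^{-j}/64$.
- For every other position, take $b_l=\lfloor\tilde m(S_l)\rfloor+1$. Then $\sigma_l\ge1/2$.

For $1\le j<J$ we have $4^j<n$, so at most $2n/4^j$ positions of class $j$ are served. Using $1-e^{-\sigma}\ge\min\{\sigma,1\}/2$ and $\sum_{j\geq 1}2j/4^j<1$, we get
$$\prod_l(1-e^{-\sigma_l})\ge128^{-n}\,16^{-n}=2^{-11n}.$$

At most one position $\kappa$ of class $J$ is served. If there is one, let $b=\lfloor\tilde m(S_\kappa)\rfloor\le n-1$ and $E=\{x:x(S_\kappa)\le b\}$. Markov's inequality gives
$$\lambda(E)\ge1-\frac{m(S_\kappa)}{b+1}\ge\frac{\theta}{n}.$$
If there is none, let $E$ be the whole space, and again $\lambda(E)\geq\theta/n$.

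Lemma 2 now yields an allocation in the support that satisfies all constraints of Step 4. Using (1) twice,
$$\lambda(x^t)\ge(1+\delta)^{-2}\,12^{-n}\,2^{-11n}\,\frac{\theta}{n}\ge\frac{\theta}{2n\,2^{15n}}.$$
This holds for every value of $U$, whatever the order and the ranks are. Thus $x^t=x$ implies $\theta\le2n\,2^{15n}\lambda(x)$. By (4),
$$\mathbb P[x^t=x]\le32n^3\,2^{16n}\lambda(x)\le2^{20n}\lambda(x).$$

**The deviation bound.** Using the ranks after step $t$, let
$$\beta^t(l)=\sum_{j=1}^J16^{-j}\operatorname{rk}_j(l)\in[0,1/3],\qquad \beta^t(0)=\beta^t(n)=0.$$
For each position $l$ in step $t$, we claim that
$$x^t(S_l)-\tilde m^t(S_l)\le\beta^t(l)-\beta^{t-1}(l). \tag{5}$$
Note that $\operatorname{rk}_j(l)$ can decrease only if $l$ has class $j$ and is served. There are three cases.

- If $l$ has class $0$, the left side is at most $0$ and the right side is at least $0$.
- If $l$ has class $j\ge1$ and is not served, the left side is at most $d_l\le16^{-j}$. A position of larger rank in its $j$-block is served, so $\operatorname{rk}_j(l)$ rises by one.
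- If $l$ has class $j\ge1$ and is served, the left side is at most $d_l-1\le-15/16$. The right side is at least $-4^{-j}\ge-1/4$.

We now prove by induction on $t$ that
$$g^t(S):=y^t(S)-|S|(n-|S|)-\beta^t(|S|)\le0\qquad\text{for all }S\subseteq[n].$$
This is clear for $t=0$. Suppose that it first fails at step $t$, and let $S$ maximize $g^t$. Since $g^t(\emptyset)=g^t([n])=0$, the set $S$ is nonempty and proper.

For $i\in S$ and $k\notin S$, maximality gives $g^t(S\setminus\{i\})+g^t(S\cup\{k\})\le2g^t(S)$. The second difference of $l(n-l)$ is $-2$, and that of $\beta^t$ is at most $2/3$. Together with (3), this gives
$$z_i^t-z_k^t\ge2-\tfrac23-4\gamma>1.$$
Since $x^t\in\{0,1\}^n$, it follows that $z_i^{t-1}-m_i^t>z_k^{t-1}-m_k^t$. Hence $S$ is the prefix $S_{|S|}$ of step $t$. Then (5) gives $g^t(S)\le g^{t-1}(S)\le0$, a contradiction.

Finally, apply the invariant and (3) to $\{i\}$ and to $[n]\setminus\{i\}$. As $z^t([n])=0$, we obtain $|z_i^t|\le n-1+\frac13+\gamma<n$. ∎

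### A.4 Proof of Lemma 4

Let $r_j=2^j\ln(2n)$, and let $N$ be the least index with $2^{20n}e^{-r_N}\le\delta/6$. Then $r_N=\Theta(n)$. We use registers from Lemma 1 with parameters $r_0,\dots,r_N$, and the procedure of Lemma 3. All of them use independent randomness.

In step $t$, set $\lambda_0^t=\lambda^t$. Register $j$ turns $\lambda_j^t$ into $\lambda_{j+1}^t$, and the fallback turns $\lambda_{N+1}^t$ into $a^t$. All these lotteries are tame. Conditional on the randomness of the earlier components, each component receives a fixed sequence, so its guarantees apply. In particular, $\mathbb E[\lambda_j^t(x)]=\lambda^t(x)$ for all $j$, and
$$\mathbb E\big[\lambda^t_{j+1}(x)\,\mathbf 1\{\lambda^t_{j+1}\text{ is not a point mass}\}\big]\le e^{-r_j}\lambda^t(x). \tag{6}$$

Condition on the randomness of all registers. If $\lambda^t_{N+1}$ is a point mass, then $a^t$ is its atom. Otherwise, the conditional probability of $a^t=x$ differs from $\lambda_{N+1}^t(x)$ by at most $2^{20n}\lambda^t_{N+1}(x)$. Taking expectations and using (6) with $j=N$ proves Property 1.

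The vector $e^t$ is the sum of the cumulative errors of the components. Hence
$$\|e^t\|_\infty\le C_1\sum_{j\le N}r_j+n\le2C_1r_N+n=O(n),$$
which proves Property 2.

If $\ln(t/\varepsilon)>r_N$, Property 3 follows from Property 2. Otherwise, let $j$ be the least index with $r_j\ge\ln(t/\varepsilon)$. Sum (6) over $x$ and over the first $t$ steps. With probability at least $1-\varepsilon$, all of $\lambda_{j+1}^1,\dots,\lambda_{j+1}^t$ are point masses. On this event, the later components contribute no error, so
$$\|e^t\|_\infty\le2C_1r_j\le2C_1\max\{\ln(2n),\,2\ln(t/\varepsilon)\}=O(\ln(nt/\varepsilon)).\qquad∎$$

## B Proofs Deferred from Section 4

### B.1 Proof of Theorem 2

For the upper bound, regard the $2^n$ elements of $\{0,1\}^n$ as parties. Then $\mu^t$ is a single-seat lottery on these parties, and hence it is CNA. By Theorem 1, the sequence can be sampled faithfully so that the number of occurrences of each $x$ stays within $C2^n$ of its expectation. Summing over all $x$ with $x_i=1$ bounds the deviation of party $i$ by $C4^n$.

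For the lower bound, consider the $2^{n-2}$ sets $D\subseteq[n]$ that have even size and contain party $1$. Let $v_D$ equal $1/2$ on $D$ and $0$ elsewhere. On $v_D$, systematic sampling selects either the first, third, fifth, … members of $D$, or the remaining members. Thus $x-v_D=\pm u_D/2$, where $u_D$ alternates between $+1$ and $-1$ along $D$, is zero elsewhere, and has first coordinate $1$.

Let $\mathcal R$ be the set from Proposition 1, and let $\mathcal R_0=\mathcal R\cap(\frac12\mathbb Z)^n$. This set is finite and nonempty. For every $s\in\mathcal R_0$ and every $D$, at least one of $s\pm u_D/2$ lies in $\mathcal R_0$.

Choose $c\in\mathbb R^n$ such that the numbers $\langle c,u_D\rangle$ are distinct. Let $P\subset\mathbb R^2$ be the convex hull of the points $(s_1,\langle c,s\rangle)$ with $s\in\mathcal R_0$.

For each $D$, the upper supporting line of $P$ with slope $\langle c,u_D\rangle$ contains the image of some $s\in\mathcal R_0$. The images of $s\pm u_D/2$ lie on the same line, and at least one of them belongs to $P$. Hence the upper boundary of $P$ contains a segment with this slope and horizontal length $1/2$.

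Segments with different slopes do not overlap, so $P$ has horizontal width at least $2^{n-3}$. Since this width is at most $2\alpha$, we conclude that $\alpha\ge2^{n-4}$. ∎
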